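# On the Number of Local Constant Estimates Needed for Bias Reduction at a Common Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mun and Kim (2006) proposed combining five local constant estimates with a common bandwidth in order to match a local cubic smoother. Their combination leaves a design-dependent bias of order $h^2$. We ask what the best function, linear or not, of $N$ such estimates can achieve. The regression function and the design density have four bounded derivatives, the errors are standard normal, and the bandwidth and the interior evaluation points are nonrandom. For the Gaussian kernel, the minimax mean squared error at a point has exact order $n^{-4/5}N^{-19/20}+n^{-8/9}$, so the local cubic rate requires of order $n^{16/171}$ estimates. For kernels proportional to $(1-u^2)_+^r$, $r=1,2,\dots$, five estimates attain the local cubic rate when $r\le3$, using coalescing points and unbounded weights. When $r\ge4$, no function of five estimates has a better rate than a single estimate.

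*Keywords*: Bias; Kernel; Minimax lower bound; Nadaraya–Watson estimator.

## 1. Introduction

The local constant, or Nadaraya–Watson, smoother is the simplest local polynomial estimator. Its bias has order $h^2$ and depends on the design density (Fan (1992)), and its mean squared error has order $n^{-4/5}$. With four derivatives the optimal order is $n^{-8/9}$ (Stone (1980)), which is the rate of a local cubic smoother.

Several methods reach this rate with fits of low degree. Choi and Hall (1998) combined three shifted local linear fits, and He and Huang (2009) and Huang and Chan (2014) averaged fits over all shifts. Choi, Hall and Rousson (2000) adjusted the data before smoothing. These methods use fitted slopes or the data themselves. The jackknife (Härdle (1986)) uses only fitted values, but it needs two bandwidths. Cheng, Peng and Wu (2007) combined neighbouring fitted values at one bandwidth, reducing the variance while leaving the asymptotic bias unchanged.

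Mun and Kim (2006) stated that five values of one Nadaraya–Watson curve can be combined to give bias of order $h^4$. As explained in Section 2, their combination does not do this. Their proposal nevertheless raises the question of how many values of the curve are needed. A bias expansion cannot answer it, because the points may coalesce and a nonlinear rule may learn the design from the noise in the curve. We know of no earlier lower bound that allows for these possibilities, and both turn out to matter.

In this paper we allow every measurable rule, assuming normal errors, four derivatives, and a nonrandom bandwidth and interior points. We determine for which kernels $c_r(1-u^2)_+^r$, $r=1,2,\dots$, five values suffice. For the Gaussian kernel we find the order of the minimax risk for every number of values. Section 2 sets up the problem, Section 3 gives the estimators and the theorems, and Section 4 contains concluding remarks. The proofs are in the Appendix.

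## 2. Basic Concepts and Approaches

Let $Y_i=m(X_i)+\varepsilon_i$, $i=1,\dots,n$. The $X_i$ have density $f$, the $\varepsilon_i$ are standard normal, and all these variables are independent. The target is $m(0)$. For a symmetric density $K$, put $K_h(u)=h^{-1}K(u/h)$, $\kappa_2=\int u^2K$ and

$$\hat m(t)=\frac{\sum_iK_h(X_i-t)Y_i}{\sum_iK_h(X_i-t)},\qquad 0/0=0.$$

Fix $L$ larger than a suitable absolute constant. Let $\mathcal F$ consist of the pairs $(m,f)$ with the following properties.

- On $\mathbb R$, $f\le L$ and $|m(u)|\le L(1+|u|)$.
- On $[-2,2]$, $f\ge1/L$, and the derivatives of $m$ and $f$ of orders $0,\dots,4$ are continuous and bounded by $L$.

Take fixed shifts $l_j$ and fixed weights $w_j$ that sum to one. If $h\to0$ and $nh^3\to\infty$, the usual expansion shows that $\sum w_j\hat m(l_jh)$ has conditional bias

$$hm'(0)\sum w_jl_j+h^2\Big\{\frac{m''(0)}2\Big(\kappa_2+\sum w_jl_j^2\Big)+\kappa_2\frac{m'(0)f'(0)}{f(0)}\Big\}+o_p(h^2).$$

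The last term in braces depends on neither the weights nor the shifts. It appears in the Appendix of Mun and Kim (2006), but their conditions do not cancel it, so their Theorem 2 fails in general.

To cover every way of combining $N$ values, define

$$R_n(K,N)=\inf\ \sup_{(m,f)\in\mathcal F}E\big[\Phi\{\hat m(t_1),\dots,\hat m(t_N)\}-m(0)\big]^2 .$$

The infimum is over nonrandom $h\in(0,1]$, nonrandom $t_1,\dots,t_N\in[-1,1]$ and Borel functions $\Phi$, all of which may depend on $n$. This risk is nonincreasing in $N$. Stone's bound, which applies to all estimators, gives $R_n(K,N)\ge cn^{-8/9}$.

The curve carries information about the design in two ways. If $K$ is a truncated polynomial, the curve consists of short rational pieces, and their derivatives depend on $f$ differently from those of the population curve. Also, the variance of $\hat m(t)$ is roughly proportional to $1/f(t)$. Our two estimators use these two facts.

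The lower bounds use the fact that $\hat m$ is a ratio. We change $m$ and $f$ together so that the expected numerator and denominator are multiplied by the same factor. We then show that the fluctuations do not reveal the change.

## 3. Estimators and Properties

Let $K^{[r]}(u)=c_r(1-u^2)_+^r$, where $c_r$ makes the integral one. The cases $r=1,2,3$ are the Epanechnikov, biweight and triweight kernels. For these, take $h=n^{-1/9}$ and $l=n^{-2}$. Let $p_0+p_1z+\dots+p_4z^4$ interpolate $\hat m(hz)$ at $z=0,\pm l,\pm2l$, and put

$$\tilde m_r=p_0+Ap_2+Bp_4,\qquad (A,B)=\begin{cases}(2,\,-2/3),&r=1,\\(-2/15,\,-2/75),&r=2,\\(0,\,1/35),&r=3.\end{cases}$$

This is a linear combination, with nonrandom weights, of five estimates placed in the pattern used by Mun and Kim. Here, however, $l\to0$. To *clip* a number to an interval means to replace it by the nearest point of that interval.

**Theorem 1.** (Five estimates suffice) For $K=K^{[r]}$ with $r\in\{1,2,3\}$, the conditional bias of $\tilde m_r$ is $O_p(h^4)$. When clipped to $[-L,L]$, $\tilde m_r$ has risk $O(n^{-8/9})$ uniformly over $\mathcal F$. Hence $R_n(K^{[r]},5)\asymp n^{-8/9}$.

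**Theorem 2.** (Lower bound for smooth kernels) Fix $N\ge2$. Let $K$ be a symmetric density supported in $[-1,1]$ whose derivative of order $N-2$ is Lipschitz on $\mathbb R$. Then $R_n(K,N)\asymp n^{-4/5}$.

Theorem 2 applies to $K^{[r]}$ when $N\le r+1$. Thus, for integers $r\ge1$, five estimates attain the local cubic rate if and only if $r\le3$. For the triweight kernel five is exactly the number needed, since four give only $n^{-4/5}$.

Now let $K=\phi$, the standard normal density, and put

$$h_0=n^{-1/5}N^{-1/20},\qquad \delta^2=\frac1{nNh_0}=h_0^4N^{-3/4}=n^{-4/5}N^{-19/20}.\tag{1}$$

Suppose that $19\le N\le n^{16/171}$. Take $h=h_0$, $M=\lfloor(N-13)/6\rfloor$ and $\omega=N^{-1/8}/4$. Let $\Delta$ be the forward difference with step $h$, and let

$$c_0=\int\{\phi(z+3)-3\phi(z+2)+3\phi(z+1)-\phi(z)\}^2dz .$$

For $k=\pm1,\pm2$, estimate $1/f(k\omega)$ by

$$Q_k=\frac{nh}{c_0M}\sum_{j=0}^{M-1}\{\Delta^3\hat m(k\omega+jh)\}^2,$$

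clipped to $[1/L,L]$. Estimate $f'(0)/f(0)$ by

$$\hat q=\frac{\log Q_2-8\log Q_1+8\log Q_{-1}-\log Q_{-2}}{12\omega}.$$

The step $\omega$ is chosen as in stochastic approximation (Fabian (1967)). Let $\hat s$ be $\Delta\hat m(0)/h$, clipped to $[-L,L]$. For $|j|\le M$, let $w_j$ be the affine function of $j^2$ such that $\sum w_j=1$ and $\sum j^2w_j=-1$. Our estimator is

$$\tilde m_G=\sum_{|j|\le M}w_j\hat m(jh)-h^2\hat s\hat q,$$

clipped to $[-L,L]$. It uses at most $N$ values of $\hat m$. The main theorem shows that no rule improves on its order.

**Theorem 3.** (Minimax risk for the Gaussian kernel) There are positive constants $c,C,n_0$, depending only on $L$, such that for all $n\ge n_0$ and all $N\ge1$,

$$c\big(n^{-4/5}N^{-19/20}+n^{-8/9}\big)\le R_n(\phi,N)\le C\big(n^{-4/5}N^{-19/20}+n^{-8/9}\big).$$

In particular, $R_n(\phi,N_n)=O(n^{-8/9})$ if and only if $\liminf N_n/n^{16/171}>0$.

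## 4. Concluding Remarks

In local polynomial fitting, the choice among the usual kernels affects only constants. For combinations of local constant estimates at one bandwidth it affects the rate. In our model the local cubic rate is reached with five triweight estimates, but requires polynomially many Gaussian ones.

The estimator $\tilde m_r$ shows what is possible and is not a practical proposal. It has signed weights of order $l^{-4}$, so it needs high numerical precision and lacks the stability that motivated Mun and Kim.

We have not determined whether four values suffice for the Epanechnikov or biweight kernel. The uniform kernel, sequentially chosen points and windows at the edge of the design are also not covered.

## Appendix

Constants depend only on $L$ and $K$, and in A.2 also on $N$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2(\mathbb R)$ norm of a function or the Hilbert–Schmidt norm of a matrix. Put $Z_i=X_i/h$.

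The lower bounds use Le Cam's method (Tsybakov (2009, Chapter 2)). Suppose two members of $\mathcal F$ have values of $m(0)$ that differ by $d$, and give laws of $(\hat m(t_j))_j$ within total variation distance $1/2$. Then every rule has maximal risk at least $d^2/16$. We may assume that the $t_j$ are distinct, and $\alpha>0$ will denote a small constant. We also use the following consequence of Pinsker's inequality:

$$d_{TV}\{\mathcal N(\mu,\Sigma'),\mathcal N(0,\Sigma)\}\le C\big(|\Sigma^{-1/2}\mu|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|\big).\tag{2}$$

### A.1. Proof of Theorem 1

Let $P(u)=c_r(1-u^2)^r$, without truncation. Outside an event of probability $O(nhl)=O(1/n)$, no $Z_i$ lies within $2l$ of $\pm1$. Then, for $|z|\le2l$,

$$\hat m(hz)=\hat g(z):=\frac{(nh)^{-1}\sum_{|Z_i|\le1}P(Z_i-z)Y_i}{(nh)^{-1}\sum_{|Z_i|\le1}P(Z_i-z)}.$$

The numerator and denominator are polynomials in $z$. Their coefficients have bounded means and variances $O(1/(nh))$, and the constant term of the denominator has mean at least $1/L$. The ratio of the means is

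$$g(z)=\frac{\int_{-1}^1P(u-z)m(hu)f(hu)\,du}{\int_{-1}^1P(u-z)f(hu)\,du}.$$

For a power series $F=\sum F_kz^k$, put $\Lambda F=F_0+AF_2+BF_4$.

Outside a further event of probability $O(1/(nh))$, the vector of coefficients is within $1/(2L)$ of its mean. Then $\hat g$ is analytic and bounded on a fixed disc about zero, so $\tilde m_r=\Lambda\hat g+O(l)$. On this event $\Lambda\hat g$ is also a Lipschitz function of the coefficients. The clipped estimator therefore has risk at most

$$C\{(nh)^{-1}+(\Lambda g-m(0))^2\}.$$

As a function of $h\in[-1,1]$, $\Lambda g$ has four bounded derivatives and equals $m(0)$ at zero. It is even, because $g$ is unchanged by $(z,h)\mapsto(-z,-h)$. It remains to show that its $h^2$ coefficient vanishes.

Let $\mu(z)$ and $s(z)$ be the first two moments of the weight $P(u-z)$, normalized on $[-1,1]$. The $h^2$ coefficient of $g$ is

$$\tfrac12m''(0)s+\frac{m'(0)f'(0)}{f(0)}(s-\mu^2).$$

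Direct integration gives the following expansions, up to $O(z^6)$.

| $r$ | $\mu^2$ | $s$ |
|---|---|---|
| 1 | $z^2+3z^4$ | $\frac15-\frac15z^2-\frac3{10}z^4$ |
| 2 | $z^2-5z^4$ | $\frac17+z^2+\frac5{14}z^4$ |
| 3 | $z^2$ | $\frac19+z^2-\frac{35}9z^4$ |

In each case $\Lambda\mu^2=\Lambda s=0$. Hence $\Lambda g=m(0)+O(h^4)$, and the risk bound follows. The same argument with all $\varepsilon_i=0$ gives the conditional bias. ∎

### A.2. Proof of Theorem 2

In this proof only, let $h_0=n^{-1/5}$. The upper bound is the standard one for the clipped $\hat m(0)$ with $h=h_0$.

If $h\le h_0$, let $f$ be uniform on $[-3,3]$, and compare $m=0$ with $m=\alpha h_0^2$. The estimates depend only on the design and on the responses in $N$ windows. The Kullback–Leibler divergence for these data is at most $\alpha^2h_0^4nNh/6\le\alpha^2N/6$, which suffices.

If $h>h_0$, put $\beta=h_0/h$ and let $\theta\in\{0,\alpha\beta\}$. Let the density $f_\theta$ equal $e^{\theta u}/6$ on $[-2,2]$, a constant on $2<|u|\le3$, and zero elsewhere. Put

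$$m_\theta(u)=\beta(u-c_\theta),\qquad c_\theta=h\frac{\int uK(u)e^{\theta hu}du}{\int K(u)e^{\theta hu}du}.$$

Since $\theta h\to0$, the two values of $m_\theta(0)$ differ by $(1+o(1))\alpha\kappa_2h_0^2$. Under both hypotheses,

$$E\{K_h(X-t)(Y-\beta t)\}=0,\qquad |t|\le1.\tag{3}$$

It suffices to bound the total variation distance along a subsequence of any given sequence of choices of $h$ and $(t_j)$. We may therefore assume that each $f_\theta(t_j)$ converges, and that each $(t_i-t_j)/h$ converges in $[-\infty,\infty]$. Group together the points for which the latter limit is finite. Eventually, different groups use disjoint observations.

Consider one group $t_1,\dots,t_k$. Put $y_j=(t_j-t_1)/h$, $U_i=(X_i-t_1)/h$ and $f_*=\lim f_\theta(t_1)$. Then

$$\sqrt{nh}\,\{\hat m(t_j)-\beta t_j\}=W(y_j)/D(y_j),$$

where

$$D(y)=\frac1{nh}\sum_iK(U_i-y),\qquad W(y)=\frac1{\sqrt{nh}}\sum_iK(U_i-y)\{\varepsilon_i+h_0(U_i-y-c_\theta/h)\}.$$

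The divided differences of $y\mapsto K(u-y)$ at the $y_j$ have order at most $N-1$. They are therefore uniformly bounded, and they vanish for $u$ outside a fixed interval. By Chebyshev's inequality, $D(y_j)\to f_*$ in probability and the divided differences of $D$ of positive order tend to zero in probability. By (3), the part of $W$ that contains $h_0$ has centred divided differences, and their variances are $O(h_0^2)$.

The divided difference of $K(u-y)$ at $y_1,\dots,y_j$ has Fourier transform $\hat K(\xi)$ times that divided difference of $e^{-i\xi y}$. This is dominated by $|\xi|^{j-1}|\hat K(\xi)|\in L^2$, so these $k$ functions converge in $L^2$. The limiting transforms are $\hat K$ times linearly independent exponential polynomials. Hence the Gram matrix $H$ of the limits is positive definite. It does not depend on $\theta$.

Given the design, the vector $(W[y_1,\dots,y_j])_{j\le k}$ is thus normal, with mean and covariance tending in probability to $0$ and $f_*H$. Apply Leibniz's rule for divided differences to $W=(W/D)D$. It shows that the law of $((W/D)[y_1,\dots,y_j])_{j\le k}$ tends in total variation to $\mathcal N(0,H/f_*)$.

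This vector is the same invertible affine function of the estimates under both hypotheses. The groups are conditionally independent, and in each group the two values of $f_*$ differ by a factor of at most $e^\alpha$. By (2), the limiting distance is at most $C\alpha$. ∎

### A.3. The upper bound in Theorem 3

From now on $K=\phi$, $\phi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density, and $h_0,\delta$ are as in (1). By monotonicity in $N$ and Stone's bound, we may assume $N\le n^{16/171}$ in both halves of the theorem. Then

$$N\le n^{0.094},\qquad n^{-0.205}\le h_0\le n^{-0.2},\qquad Nh_0\le n^{-1/9}\le N^{-1/2}.\tag{4}$$

For $N<19$ one estimate suffices. Otherwise consider $\tilde m_G$, with $h=h_0$.

Put $f_h=\phi_h*f$ and $g=\{\phi_h*(mf)\}/f_h$. Uniformly on $[-1,1]$,

$$g=m+h^2b+O(h^4),\qquad b=m''/2+m'f'/f,\tag{5}$$

and $b$ has two bounded derivatives. In particular $\Delta^3g=O(h^3)$. Define the centred variables

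$$\xi(t)=\{nf_h(t)\}^{-1}\sum_i\phi_h(X_i-t)\{Y_i-g(t)\}.$$

Integration of products of normal densities gives

$$nh\,|\mathrm{Cov}\{\xi(t),\xi(t+jh)\}|\le Ce^{-j^2/4},\qquad nh\,E\{\Delta^3\xi(t)\}^2=c_0/f(t)+O(h).\tag{6}$$

All joint fourth cumulants of the variables $\sqrt{nh}\,\xi(t)$ are $O(1/(nh))$.

By Bernstein's inequality for the denominators, there is an event of probability $1-O(1/n)$ on which

$$|\hat m(t)-g(t)-\xi(t)|\le n^{-1/3}|\xi(t)|\tag{7}$$

at every point used. Since $\tilde m_G$ is clipped, we may restrict all moments below to this event.

By (6) and the cumulant bound, the version of $Q_k$ with $\xi$ in place of $\hat m$ differs from $1/f(k\omega)$ in $L^2$ by

$$O\{M^{-1/2}+Mh+(nh)^{-1/2}\}=O(N^{-1/2}).$$

Replacing $\xi$ by $\hat m$ changes each $\sqrt{nh}\,\Delta^3\xi$ by $O(\sqrt{nh^7}+n^{-1/3})=O(n^{-1/5})$ in $L^4$. The same bound therefore holds for $Q_k$. It follows that $\hat q$ has $L^2$ error

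$$O(\omega^3+N^{-1/2}/\omega)=O(N^{-3/8}).$$

The $L^2$ error of $\hat s$ as an estimate of $m'(0)$ is $O\{h+(nh^3)^{-1/2}\}=O(N^{-3/8})$. As $\hat s$ is bounded, $h^2\hat s\hat q$ estimates $h^2m'(0)f'(0)/f(0)$ with $L^2$ error $O(\delta)$.

The $w_j$ are symmetric and are $O(1/M)$. By (5),

$$\sum w_jg(jh)=m(0)+h^2m'(0)f'(0)/f(0)+O\{(Mh)^4\}.$$

By (6) and (7), $\sum w_j\{\hat m(jh)-g(jh)\}$ is $O\{(nhM)^{-1/2}\}=O(\delta)$ in $L^2$. Since $(Mh)^8\le n^{-8/9}$, the risk is $O(\delta^2+n^{-8/9})$. ∎

### A.4. Two lemmas

Put $z_j=t_j/h$ and $e_j(z)=e^{-(z-z_j)^2/2}$, and let $\mathcal E$ be the span of the $e_j$. Let $\Psi=(\psi_1,\dots,\psi_N)^T$ be their Gram–Schmidt orthonormalization in $L^2(\mathbb R)$.

The operator $\mathcal A=z+d/dz$ satisfies $\mathcal Ae_j=z_je_j$. Its matrix $T_{ij}=\langle\psi_i,\mathcal A\psi_j\rangle$ therefore has the form $T=D+R$, where $D=\mathrm{diag}(z_j)$ and $R$ is strictly upper triangular. The next bounds hold however close the $z_j$ are.

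**Lemma 1.**

(a) $\|R\|\le N$, and $\|\psi_j'\|^2+\|(z-z_j)\psi_j\|^2\le2j-1$.

(b) $\sup|\Psi|^2\le N^{3/2}$, and $\sum_j(\int|\psi_j|)^2\le CN^{3/2}$.

(c) $\int|\Psi''|^2\le CN^3$, and $|\int\Psi|^2\le CN$.

*Proof.* Let $\mathcal A^*=z-d/dz$. Integration by parts gives $\|\mathcal A^*\psi_i\|^2=\|\mathcal A\psi_i\|^2+2$. By Bessel's inequality,

$$\sum_{j\ge i}T_{ij}^2\le\sum_{j\le i}T_{ji}^2+2.$$

Summing over $i\le k$ gives $\sum_{i\le k<j}T_{ij}^2\le2k$. So column $j$ of $R$ has squared norm at most $2(j-1)$. Part (a) follows, because

$$\|\psi_j'\|^2+\|(z-z_j)\psi_j\|^2=\|(\mathcal A-z_j)\psi_j\|^2+1 .$$

For (b), use $\sup\psi_j^2\le\|\psi_j\|\|\psi_j'\|$, and the Cauchy–Schwarz inequality with weight $N+(z-z_j)^2$.

Part (c) follows from two known inequalities. Erdélyi (2006) proved that $\|\psi''\|\le CN\|\psi\|$ for every linear combination $\psi$ of $N$ real shifts of a fixed Gaussian. Borwein and Erdélyi (2006) proved that $|q(0)|^2\le CN\int_{-1}^1|q|^2$ for $q$ in any $N$-dimensional shift-invariant space of continuous functions. Apply the latter to $q(\xi)=e^{\xi^2/2}\hat\psi(\xi)$, where $\hat\psi$ is the Fourier transform of $\psi\in\mathcal E$. It gives $(\int\psi)^2\le CN\|\psi\|^2$. ∎

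We also need a central limit theorem in total variation with explicit dependence on the dimension. Its proof uses familiar ideas from Stein's method and Malliavin calculus; see Nourdin and Peccati (2012) and Bally and Caramellino (2016).

**Lemma 2.** Let $Z,Z_1,\dots,Z_n$ be independent with a positive $C^1$ density $p$. Let $G:\mathbb R\to\mathbb R^N$ and its first two derivatives be bounded and continuous, with $EG(Z)=0$ and $EG(Z)G(Z)^T=I$. Put $w(z)=p(z)^{-1}\int_z^\infty Gp$. Suppose that

$$\max\{N,\ \sup|w|^2,\ E|w'(Z)|^2\}\le b^2,\qquad E\{|G'(Z)|^2+|G''(Z)|^2\}\le d^2 .$$

Then the law of $F=n^{-1/2}\sum G(Z_i)$ is within $Cb^2d/\sqrt n$ of $\mathcal N(0,I)$ in total variation, where $C$ is absolute.

*Proof.* Let $\tau=n^{-1}\sum G'(Z_i)w(Z_i)^T$. Since $(wp)'=-Gp$, we have $E\tau=I$ and $E\|\tau-I\|^2\le b^2d^2/n$.

Let $\chi\in[0,1]$ be a fixed smooth function of $\|\tau-I\|$ that equals one below $1/4$ and zero above $1/2$. Put $J=\chi\tau^{-1}$. In operator norm, $J-\chi I$ is bounded by $2\|\tau-I\|$, and $\partial_iJ$ is bounded by $C\|\partial_i\tau\|$. Here $\partial_i=\partial/\partial Z_i$, and

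$$\partial_i\tau=n^{-1}(G''w^T+G'w'^T)(Z_i).$$

Let $g$ be smooth with compact support and $|g|\le1$, and let $\bar g$ be its standard normal mean. With $P_s$ the Ornstein–Uhlenbeck semigroup, put $v=-\int_0^\infty\nabla P_sg\,ds$. Then

$$\operatorname{div}v(x)-x^Tv(x)=g(x)-\bar g,\qquad |v|\le\int_0^\infty\frac{e^{-s}ds}{\sqrt{1-e^{-2s}}}=\frac\pi2 .$$

Integration by parts in each $Z_i$ gives

$$E\{F^TJv(F)\}=E\{\chi\operatorname{div}v(F)\}+n^{-1/2}\sum_iE\{w(Z_i)^T(\partial_iJ)v(F)\}.$$

Hence

$$|E\chi\{g(F)-\bar g\}|\le C(\sqrt N\,bd+b^2d)/\sqrt n .$$

Finally, $E(1-\chi)\le4bd/\sqrt n$. Take the supremum over $g$. ∎

### A.5. The lower bound in Theorem 3 for $h\ge h_0$

All limits below are uniform in $N$, $h$ and the $t_j$.

*Step 1. The hypotheses.* Put

$$\rho=\max(1,hN),\quad \eta=h/\rho,\quad \beta=h_0/h,\quad a=\alpha N^{-1/2},\quad \nu=h_0N^{1/8},\quad\lambda_\sigma=1+h^2/\sigma^2 .$$

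Then $\rho\le N$, and (4) gives $\eta=\min(h,1/N)\ge h_0$ and $\nu N\to0$. For $k=0,1$, define

$$f_k(u)=\frac12\sum_{\sigma=1,\,\rho}\phi_\sigma(u)\big\{1+ka\,e^{\lambda_\sigma\nu^2/2}\sin(\lambda_\sigma\nu u/h)\big\},\qquad m_k(u)=\beta\Big\{u-h^2\frac{f_k'(u)}{f_k(u)}\Big\}.$$

The sum has two terms even when $\rho=1$. The form of $m_k$ is suggested by the identity behind Tweedie's formula (Efron (2011)).

Each $f_k$ is a density, and $|f_1/f_0-1|\le2a$. Since $\nu/h\le N^{1/8}$, the first four derivatives of $f_k$ are bounded and the fifth is $O(N^{1/8})$. Also $\beta h^2N^{1/8}\le\nu$ and $|f_k'/f_k|\le C(1+|u|)$. Thus $(m_k,f_k)\in\mathcal F$. Moreover,

$$|m_1(0)-m_0(0)|\ge\beta ha\nu=\alpha\delta .$$

A Gaussian integral gives the exact identity

$$(\phi_h*f_1)(t)=\gamma(t/h)\,(\phi_h*f_0)(t),\qquad\gamma(z)=1+a\sin\nu z.\tag{8}$$

Under either hypothesis, let $p(z)=hf_k(hz)$ be the density of $Z$. Comparison with its two normal components gives

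$$p+\frac{p'^2}p\le Ch,\qquad\int\frac{p'^2}p\le C,\qquad p(z)\ge c\eta\quad(|z|\le10/\eta),\tag{9}$$

$$\sup_{|v|\ge|z|}p(v)+\eta\int_{|v|\ge|z|}p(v)\,dv\le Cp(z).\tag{10}$$

*Step 2. A representation of the estimates.* Write $e_j=c_j^T\Psi$, so that $Tc_j=z_jc_j$. Put

$$S=n^{-1/2}\sum_i\Psi(Z_i),\qquad W=n^{-1/2}\sum_i\Big\{\Psi(Z_i)\varepsilon_i-h_0\frac{(\Psi p)'}{p}(Z_i)\Big\}.$$

We have $Y_i-\beta t_j=\varepsilon_i+h_0\{Z_i-z_j-(p'/p)(Z_i)\}$ and $(z-z_j)e_j=-e_j'$. Therefore, under both hypotheses,

$$\hat m(t_j)=\beta t_j+\frac{c_j^TW}{c_j^TS}.\tag{11}$$

Let $\Sigma_k=\mathrm{Cov}_k\Psi(Z)$ and $H_k=E_k\Psi(Z)\Psi(Z)^T$. We claim that

$$c\eta I\le\Sigma_k\le H_k\le ChI,\qquad|\Sigma_k^{-1/2}E_k\Psi|\le C.\tag{12}$$

Take $\psi\in\mathcal E$ with $\|\psi\|=1$, and put $\mu=E_k\psi(Z)$ and $x=|\mu|\sqrt{10/\eta}$. Since $|z_j|\le1/\eta$, Lemma 1(a) gives

$$\int_{|z|>5/\eta}\psi^2\le\eta^2N^2/16\le1/16 .$$

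The $L^2$ norm of $\psi-\mu$ is thus at least $3/4-x$ on $\{|z|\le5/\eta\}$, and at least $x-1/4$ on $\{5/\eta<|z|\le10/\eta\}$. The larger of these numbers is at least $\max(1/4,x/2)$. By (9), $\mathrm{Var}_k\psi(Z)\ge c(\eta+\mu^2)$. Together with $p\le Ch$, this proves (12).

*Step 3. Normal approximation.* Apply Lemma 2 to $G=\Sigma_k^{-1/2}(\Psi-E_k\Psi)$. For $z<0$, write $w(z)=-p(z)^{-1}\int_{-\infty}^zGp$. Then (10), (12) and Lemma 1(b) give

$$\sup|w|\le C\eta^{-1/2}N^{3/4}+C\eta^{-1}|\Sigma_k^{-1/2}E_k\Psi|\le C\eta^{-1/2}N^{3/4}.$$

The last inequality uses (12) if $\eta=1/N$, and $|E_k\Psi|\le ChN^{3/4}$ if $\eta=h$.

Since $w'=-G-wp'/p$, (9) and Lemma 1 allow us to take $b^2=CN^{3/2}/\eta$ and $d^2=C\rho N^3$. Hence the law of $S$ is within

$$\frac{C\rho^{1/2}N^3}{\eta\sqrt n}\le C\max\Big(\frac{N^3}{h_0\sqrt n},\frac{N^{9/2}}{\sqrt n}\Big)$$

of $\mathcal N(E_kS,\Sigma_k)$. By (4), this tends to zero.

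Given the design, $W$ is normal with some mean $\bar W$ and with covariance $\hat H=n^{-1}\sum\Psi(Z_i)\Psi(Z_i)^T$. The summands of $\bar W$ are centred. By (9), (12) and Lemma 1,

$$E|H_k^{-1/2}\bar W|^2\le Ch_0^2\rho N^2\to0,\qquad E\|H_k^{-1/2}\hat HH_k^{-1/2}-I\|^2\le\frac{C\rho N^{5/2}}{n\eta}\to0 .$$

By (2), the law of $(S,W)$ under hypothesis $k$ is therefore within $o(1)$ of

$$\mathcal N(E_kS,\Sigma_k)\otimes\mathcal N(0,H_k).\tag{13}$$

*Step 4. Cancelling the change in the mean.* Put $\Gamma=\gamma(T)^T$. Then $c_j^T\Gamma=\gamma(z_j)c_j^T$, so the estimates (11) are unchanged when $(S,W)$ is replaced by $(\Gamma S,\Gamma W)$. By (8), $\Gamma E_0S=E_1S$. It remains to compare $\Gamma\Sigma_0\Gamma^T$ with $\Sigma_1$, and $\Gamma H_0\Gamma^T$ with $H_1$.

The matrix $e^{isD}$ is unitary for real $s$, so the Duhamel series gives

$$\|e^{i\nu T}-e^{i\nu D}\|\le e^{\nu\|R\|}-1\le2\nu N .$$

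Also $\|\sin\nu D\|\le\sqrt N\min(1,\nu/h)$. By (12),

$$\|\Sigma_0^{-1/2}(\Gamma-I)\Sigma_0^{1/2}\|\le Ca\sqrt\rho\,\{\sqrt N\min(1,\nu/h)+2\nu N\}\le C\alpha .$$

Here we used $\rho\le N$, and the fact that $\sqrt\rho\,\nu/h\le\nu N$ when $\rho>1$.

Because $|f_1/f_0-1|\le2a$, we also have $(1-2a)\Sigma_0\le\Sigma_1\le(1+2a)\Sigma_0$. Hence

$$\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\|\le2a\sqrt N=2\alpha .$$

Both bounds hold with $H_k$ in place of $\Sigma_k$. By (2) and (13), the two laws of the estimates are within $C\alpha+o(1)$ of each other. For small $\alpha$, every rule therefore has maximal risk at least $\alpha^2\delta^2/16$. ∎

### A.6. The lower bound in Theorem 3 for $h<h_0$

Let $f$ be uniform on $[-3,3]$, and compare $m=0$ with $m=\alpha\delta$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(\psi(Z_i))_i:\psi\in\mathcal E\}$. Given the design, the estimates are functions of $\Pi Y$. The conditional total variation distance is therefore at most $\alpha\delta|\Pi\mathbf 1|$, where $\mathbf 1$ is the vector of ones. By (1), it suffices to prove that, uniformly,

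$$|\Pi\mathbf 1|^2=O_p(nNh_0).\tag{14}$$

*Case 1: $n^{-1/2}\le h<h_0$.* Define $S$ and $\hat H$ as above. Lemma 1 gives

$$E\hat H\ge\frac h6\Big(1-\frac{h^2N^2}4\Big)I,\qquad E\|\hat H-E\hat H\|^2\le\frac{ChN^{5/2}}n=o(h^2).$$

So $\hat H\ge(h/8)I$ with probability tending to one.

By Lemma 1(a) and the Cauchy–Schwarz inequality, $|\int_{|z|>3/h}\Psi|^2\le hN^2\le N$. Lemma 1(c) then gives $|E\Psi|^2\le Ch^2N$. Thus $E|S|^2\le C(nh^2N+hN)$. Since $|\Pi\mathbf 1|^2=S^T\hat H^{-1}S$, (14) follows.

*Case 2: $h<n^{-1/2}$.* With probability tending to one, every subinterval of $[-3,3]$ of length $n^{-3/4}$ contains a design point. Assume this holds. Call a design point *near* if it is within $h_0$ of some $t_j$. The number $n_1$ of near points has mean at most $nNh_0/3$.

Let $g(u)=\psi(u/h)$, where $\psi\in\mathcal E$ and $\sum_ig(X_i)^2=1$. We show that $|g(u)|\le1/n$ at every design point $u$ that is not near. The argument uses a recurrence for exponential sums, as in Turán (1984).

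The derivative $g'$ is a positive function times a sum of $N$ real exponentials with linear coefficients. It therefore has at most $2N-1$ zeros. Each component of $\{|g|>1\}$ contains one of these zeros and no design point. Hence $\mathcal B=\{|g|>1\}\cap[-3,3]$ has measure at most $2Nn^{-3/4}$.

By (4), $4N^2n^{-3/4}<h_0/(2N)$. We can therefore choose $d\in[h_0/(2N),h_0/N]$ such that $u+kd\notin\mathcal B$ for all integers $k$ with $|k|\le N$.

The function $P(v)=g(u+v)e^{v^2/(2h^2)}$ is a linear combination of the functions $e^{(t_j-u)v/h^2}$. Let $\tau_j$ shift the argument by $d\operatorname{sign}(t_j-u)$. Then

$$\prod_{j=1}^N\big(I-e^{-|t_j-u|d/h^2}\tau_j\big)P=0 .$$

Expand the product and evaluate at $v=0$. A term with $s$ shifts involves a point $u+kd$ with $|k|\le s$. This point lies in $[-3,3]$, because $Nd\le h_0$ and all shifts point inward when $|u|>2$. So $|g(u+kd)|\le1$. Since $|t_j-u|\ge h_0$ and $k^2d^2\le sdh_0$, the term has absolute value at most $e^{-sh_0d/(2h^2)}$. By (4),

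$$|g(u)|\le\big(1+e^{-h_0^2/(4Nh^2)}\big)^N-1\le1/n$$

for large $n$.

It follows that $|\sum_ig(X_i)|\le\sqrt{n_1}+1$. Taking the supremum over $g$ gives $|\Pi\mathbf 1|\le\sqrt{n_1}+1$, and hence (14). This completes the proof of Theorem 3. ∎
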